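\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\exc}{\mathcal{E}}
\newcommand{\hf}{\widehat f}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\he}{\widehat e}

\begin{document}

\title{An Elementary Proof of the Excess Risk Bound for\\ Personalized Two-sided Dose Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a treatment is meant to keep an outcome inside a target range, a natural recommendation is an interval of doses tailored to the individual. Park, Chen and Yu estimate both ends of such an interval by minimizing a doubly robust loss over a Gaussian reproducing kernel Hilbert space, and their main theorem bounds the excess risk of the estimator. Its proof extends a localized oracle inequality that rests on Talagrand's inequality, peeling and chaining. We give a short, self-contained proof in which the only concentration step is Hoeffding's inequality on one finite set. This yields a bound with a logarithmic complexity term. We then observe that this term is dominated by a geometric mean of three terms of the original bound, so the theorem follows for all values of the tuning parameters. The argument also removes one smoothness assumption and makes the dependence on the surrogate bandwidth explicit.
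\end{abstract}

\section{Introduction}

Many treatments fail when the dose is either too low or too high. Warfarin is a familiar example: too little does not prevent clotting, and too much causes bleeding. The doses that give a patient a favorable outcome with a prescribed probability then form a two-sided interval, called a probability dose interval (PDI; \citealp{Li2018,Chen2022}). \citet{Park2023} learn its two ends jointly by empirical risk minimization (ERM) over a Gaussian reproducing kernel Hilbert space (RKHS). Their loss is doubly robust, and it penalizes pairs whose ends are in the wrong order instead of excluding them. Their Theorem~1 is a finite-sample bound on the excess risk.

The original proof, the only one known to us, follows the approach of \citet{Chen2016}; a one-sided counterpart of the bound is Theorem~4.3 of \citet{Chen2022}. It introduces two auxiliary minimizers of surrogate risks and alters the loss outside the dose range so that it can be clipped. It then extends the oracle inequality and the entropy estimate of \citet[Theorems 7.23 and 7.34]{SC2008} to pairs of functions. That oracle inequality uses Talagrand's inequality, peeling and chaining in order to exploit a variance bound. In the dose interval problem, however, it is applied with the trivial variance exponent zero.

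This paper shows that none of this machinery is required. We compare the estimator directly with a smoothed version of the optimal PDI, and we control the sampling error by a union bound over a single net. The resulting complexity term is of order $\{\log^{d+1}(1/\lambda)/(N\gamma^d)\}^{1/2}$, where $\lambda$ is the regularization parameter and $\gamma$ is the kernel bandwidth. This can be larger than the complexity term of \citet{Park2023}. But it is bounded by a weighted geometric mean of that term and the two approximation terms beside it, and hence by their sum. The proof imports only Hoeffding's inequality and the description of an RKHS by a feature map.

Several ingredients are known, and we prove them here to keep the argument complete. Combining a net with an exponential inequality is classical (\citealp{CS2002}; \citealp[Chapter 6]{SC2008}). The smoothing construction is due to \citet{ES2013} and is also used by \citet{Park2023}, as is the standard product form of the doubly robust remainder. Logarithmic covering bounds for the Gaussian RKHS appear in \citet{Zhou2002} and \citet[Lemma 4.5]{VZ2009}; our derivation follows the series truncation of \citet{Kuhn2011} and the partition of the domain in \citet{SF2021}. Closest in spirit is \citet{FS2019}, who obtain a logarithmic bound for expectile regression from the localized inequality. We go in the opposite direction, proving a logarithmic bound directly and deducing the bound of localized form from it. This deduction and the direct comparison in Lemma~\ref{lem-risk} are what we add.

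\section{Preliminary}

We use the setting of \citet{Park2023}. The data are $N$ independent copies of $O=(Y,A,X)$, with outcome $Y$, dose $A\in[0,1]$, and covariate $X$ supported on $\XX\subseteq\R^d$. Let $Y^{(a)}$ be the potential outcome at dose $a$. Given a target range $\mathcal T$ and a level $\alpha\in(0,1)$, put $R=\ind(Y\in\mathcal T)$. The nuisance functions are the dose-probability curve $\mu^*(a,x)=\Pr(R=1\mid A=a,X=x)$ and the conditional density $e^*(a\mid x)$ of $A$ given $X$.

\begin{assumption}[Consistency]\label{A1}
$Y=Y^{(A)}$ almost surely.
\end{assumption}
\begin{assumption}[Unconfoundedness]
For each $a$, $Y^{(a)}$ and $A$ are independent given $X$.
\end{assumption}
\begin{assumption}[Positivity]
$e^*>c_e$ on $[0,1]\times\XX$ for a constant $c_e>0$.
\end{assumption}
\begin{assumption}[Hormesis]\label{A4}
For a constant $c_\mu>0$, each curve $\mu^*(\cdot,x)$ is below $\alpha-c_\mu$ at $0$ and $1$, and above $\alpha+c_\mu$ at some $a_x\in(0,1)$.
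\end{assumption}
\begin{assumption}[Smoothness and Connected PDI]\label{A5}
Each curve $\mu^*(\cdot,x)$ is Lipschitz, and $\{a:\mu^*(a,x)\ge\alpha\}$ is a closed interval $[f_L^*(x),f_U^*(x)]$.
\end{assumption}

The pair $f^*=(f_L^*,f_U^*)$ is the optimal PDI; the first two assumptions serve only to give it a causal meaning. Let $w=\inf_x\{f_U^*(x)-f_L^*(x)\}\ge0$ be its minimal width. If one Lipschitz constant $L_\mu$ serves for all $x$, we call $\mu^*$ uniformly Lipschitz, and then $w\ge2c_\mu/L_\mu$. Our theorems do not require this.

Throughout, $\E$, $\Pr$ and the $L_2$-norm $\|\cdot\|_{P,2}$ refer to a new observation, with all estimated functions held fixed. The phrase ``with probability'' refers to the sample. We write $(t)_+=\max(t,0)$.

\section{Methodology}

\subsection{The Loss and Risk Functions}

We first write the loss of \citet{Park2023} and its surrogate in one formula. For $v=(\ell,u)\in\R^2$ and a bandwidth $\epsilon>0$, let
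\begin{gather*}
\Psi_\epsilon(\ell,a,u)=\{1-\max(\ell-a,a-u,0)/\epsilon\}_+\ ,\qquad
\Phi_\epsilon(v)=\{1-(\ell-u)_+/\epsilon\}_+\ ,\\
\psi_\epsilon(a;v)=
\begin{cases}
\Psi_\epsilon(\ell,a,u)&\text{if }\ell\le u,\\
\tfrac12\Phi_\epsilon(v)\{\Psi_\epsilon(\ell,a,\ell)+\Psi_\epsilon(u,a,u)\}&\text{if }\ell>u.
\end{cases}
\end{gather*}
Put also $\psi_0(a;v)=\ind(\ell\le a\le u)$ and $\Phi_0(v)=\ind(\ell\le u)$. For $\epsilon\ge0$ and a fixed penalty $C_\loss>0$, define
\begin{equation}\label{eq-loss}
\loss_\epsilon(O,v;\mu,e)=\frac{\mu(A,X)-R}{e(A\mid X)}\,\psi_\epsilon(A;v)
+\int_0^1\{\alpha-\mu(a,X)\}\psi_0(a;v)\,da+C_\loss\{1-\Phi_\epsilon(v)\}\ .
\end{equation}
Then $\loss_0$ is their doubly robust loss, and $\loss_\epsilon$ with $\epsilon>0$ is their surrogate; see Appendix~\ref{app-loss}. The risk of a pair $f=(f_L,f_U)$ is $\risk_\epsilon(f;\mu,e)=\E\,\loss_\epsilon(O,f(X);\mu,e)$. We abbreviate $\risk=\risk_0$ and $\risk^*=\risk(f^*;\mu^*,e^*)$.

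Every risk in the analysis will be compared with
\[
\exc_\epsilon(f)=D(f)+C_\loss\,\E\{1-\Phi_\epsilon(f(X))\}\ ,
\]
where $D(f)$ is a weighted length of the symmetric difference between the two intervals:
\[
D(f)=\E\int_0^1|\alpha-\mu^*(a,X)|\,\big|\psi_0(a;f(X))-\psi_0(a;f^*(X))\big|\,da\ .
\]

\begin{lemma}\label{lem-risk}
Suppose that Assumptions \ref{A1}--\ref{A5} hold, $0\le\mu\le1$ and $e>c_e$. For every measurable pair $f$ and every $\epsilon\ge0$,
\[
\big|\risk_\epsilon(f;\mu,e)-\risk^*-\exc_\epsilon(f)\big|\le\epsilon+c_e^{-2}\|\mu-\mu^*\|_{P,2}\|e-e^*\|_{P,2}\ .
\]
\end{lemma}

In particular, $\exc_0(f)$ is the excess risk under the true nuisance functions. Because the lemma is uniform in $f$, no minimizer of a population surrogate risk has to be introduced.

\subsection{Empirical Risk Minimization}

Split the data into a fixed number $S$ of equal folds, and fix one fold, of size $n=N/S$. Let $\mathbb P_n$ be the average over this fold, and let $(\hmu,\he)$ be estimated from the others. Write $L_f(O)=\loss_\epsilon(O,f(X);\hmu,\he)$, and let $\HH$ be the RKHS of $k(x,x')=\exp(-\|x-x'\|^2/\gamma^2)$. For nonrandom $\gamma,\lambda,\epsilon>0$, the cross-fitted estimator $\hf=(\hf_L,\hf_U)$ minimizes
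\begin{equation}\label{eq-erm}
\mathbb P_nL_f+\lambda\big(\|h_L\|_\HH^2+\|h_U\|_\HH^2\big)
\quad\text{over}\quad f=(\xi_L+h_L,\ \xi_U+h_U),\quad h_L,h_U\in\HH\ .
\end{equation}
The intercepts $\xi_L,\xi_U$ are either fixed at zero or free. Both versions appear in \citet{Park2023}, and we cover both.

\section{Theoretical Properties}

We use the following regularity conditions.
\begin{itemize}
\item[(RC1)] $\he>c_e$ and $0\le\hmu\le1$.
\item[(RC2)] $\Pr\{0<\hf_L(X)-\hf_U(X)<\epsilon\}\le b_0\epsilon N^b$ for constants $b_0,b\ge0$.
\item[(RC3)] $\XX$ is compact and $X$ has a bounded density.
\item[(RC4)] $f_L^*$ and $f_U^*$ lie in the Besov space $\mathcal B_{1,\infty}^\beta(\R^d)$ for some $\beta>0$. That is, each is a bounded function $g$ on $\R^d$ such that, for some integer $r>\beta$,
\[
\sup_{y\ne0}\|y\|^{-\beta}\int_{\R^d}|\nabla_y^rg(x)|\,dx<\infty\ ,\qquad
\nabla_y^rg(x)=\sum_{j=0}^r(-1)^j\binom rjg(x+jy)\ .
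\]
\item[(RC5)] For positive constants $C_0,r_\mu,r_e$ and a sequence $\Delta_N\to0$, we have $\|\hmu-\mu^*\|_{P,2}\le C_0N^{-r_\mu}$ and $\|\he-e^*\|_{P,2}\le C_0N^{-r_e}$ with probability at least $1-\Delta_N$.
\end{itemize}
These are the conditions of \citet{Park2023}, reduced to what we use. They formulate (RC2) for a generic small width and apply it at the width $\epsilon$. Their (RC4) also demands Besov smoothness of the random risk minimizer under $(\hmu,\he)$, which we omit. From now on, $C$ denotes a constant that may change from line to line and depends only on $d$, $S$, $\XX$, $C_\loss$ and the constants in the assumptions and conditions.

The next lemma collects the two known facts about $\HH$ that we need.

\begin{lemma}\label{lem-rkhs}
Suppose that (RC3) and (RC4) hold and $0<\gamma\le1$.

\noindent(Result 1) For $g\in\{f_L^*,f_U^*\}$, there is $h\in\HH$ with $\|h\|_\HH^2\le C\gamma^{-d}$ and $\E|h(X)-g(X)|\le C\gamma^\beta$.

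\noindent(Result 2) Let $\mathcal U=\{\xi+h:|\xi|\le1,\ \|h\|_\HH\le1\}$ and $0<\delta\le1/2$. There is a finite set of measurable functions, of log-cardinality at most $C\gamma^{-d}\log^{d+1}(1/\delta)$, that approximates every member of $\mathcal U$ within $\delta$ uniformly on $\XX$.
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm-main}
Suppose that Assumptions \ref{A1}--\ref{A5} and (RC1)--(RC5) hold. For all fixed $\epsilon,\gamma,\lambda,\tau>0$ and $0<p<1$, with probability at least $1-e^{-\tau}-\Delta_N$, both $\risk(\hf;\mu^*,e^*)-\risk^*$ and $\risk(\hf;\hmu,\he)-\risk^*$ are at most
\begin{equation}\label{eq-main}
c_1\lambda\gamma^{-d}+c_2\gamma^\beta+c_3\big\{\gamma^{(1-p)(1+\epsilon)d}\lambda^pN\big\}^{-\frac1{2-p}}
+c_4N^{-1/2}\tau^{1/2}+c_6\epsilon N^b+c_7N^{-r_e-r_\mu}\ .
\end{equation}
The constants do not depend on $N,\gamma,\lambda,\tau$. Only $c_2$ and $c_3$ depend on $\epsilon$, and only $c_3$ depends on $p$. If $\gamma,\lambda,\epsilon\le1$, then on the same event both excess risks are at most
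\begin{equation}\label{eq-log}
C\bigg\{\lambda\gamma^{-d}+\frac{\gamma^\beta}{\max(w,\epsilon)}+V+\sqrt{\frac\tau N}+\epsilon N^b+N^{-r_e-r_\mu}\bigg\}\ ,
\qquad V=\sqrt{\frac{\log^{d+1}\{2/(\lambda\epsilon)\}}{N\gamma^d}}\ .
\end{equation}
\end{theorem}

Bound \eqref{eq-main} contains Theorem~1 of \citet{Park2023}, whose numbering of the constants we keep. Their statement has an additional term $c_5\tau/N$, requires $p>d/(d+\tau)$, and has $3e^{-\tau}$ in place of $e^{-\tau}$. In their proof, too, $c_2$ and $c_3$ depend on the fixed $\epsilon$: both involve the Lipschitz constant of the surrogate, which is of order $1/\epsilon$, and $c_3$ also involves an entropy constant $c_{\epsilon,p}$.

Bound \eqref{eq-log} allows $\epsilon$ to shrink with $N$. Suppose $w>0$, and take $\gamma\asymp N^{-1/(2\beta+d)}$, $\lambda\asymp N^{-(\beta+d)/(2\beta+d)}$ and $\epsilon\asymp N^{-\beta/(2\beta+d)-b}$. Then the excess risk is
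\[
O_P\big\{N^{-\beta/(2\beta+d)}(\log N)^{(d+1)/2}+N^{-r_e-r_\mu}\big\}\ .
\]
In the discussion after their theorem, \citet{Park2023} state this rate without the logarithm. That step needs constants that remain bounded as $\epsilon\to0$, which the fixed-$\epsilon$ theorem and its proof do not supply, and we do not claim it.

\begin{remark}\label{rem-rc2}
If $\mu^*$ is uniformly Lipschitz, then (RC2) can be dropped, and Theorem~\ref{thm-main} holds with $b=0$; see Appendix~\ref{app-A}.
\end{remark}

To pass from the risk to the ends of the interval, we use the last condition of \citet{Park2023}.
\begin{itemize}
\item[(RC6)] For constants $\mathfrak b,\underline L>0$, we have $w\ge2\mathfrak b$, and $|\partial\mu^*(a,x)/\partial a|\ge\underline L$ whenever $a$ is within $\mathfrak b$ of $f_L^*(x)$ or $f_U^*(x)$.
\end{itemize}
As they do, we winsorize the estimator to the dose range $[0,1]$, and we call the result $\widetilde f$. Theorem~\ref{thm-main} holds for $\widetilde f$ as well; see Appendix~\ref{app-main}.

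\begin{theorem}\label{thm-l2}
Under Assumptions \ref{A1}--\ref{A5} and (RC6),
\[
\|\widetilde f_L-f_L^*\|_{P,2}^2+\|\widetilde f_U-f_U^*\|_{P,2}^2\le\frac4{\underline L\mathfrak b^2}\big\{\risk(\hf;\mu^*,e^*)-\risk^*\big\}\ .
\]
\end{theorem}

This inequality is deterministic. With Theorem~\ref{thm-main}, it gives the $L_2$ convergence theorem of \citet{Park2023} without any further exceptional event.

\section{Concluding Remarks}

The excess risk bound for two-sided dose intervals follows from a risk identity, a smoothing of the optimal PDI, and Hoeffding's inequality on one net. One net suffices because the radius of a Gaussian RKHS ball enters its entropy only through a logarithm, so the crude norm bound of order $\lambda^{-1/2}$ costs almost nothing. The same reasoning applies to other bounded Lipschitz losses for which no variance bound is used. Like the original theorem, our result concerns a global minimizer with nonrandom tuning parameters. It does not address local solutions of the optimization problem or cross-validated tuning.

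\appendix
\section*{Appendix}

\section{Details of the Loss Function}\label{app-loss}

For $\ell\le u$, the last term of \eqref{eq-loss} vanishes, and the first two terms are the loss ($\epsilon=0$) or the surrogate ($\epsilon>0$) of \citet{Park2023}. For $\ell>u$, \eqref{eq-loss} equals $C_\loss$ if $\epsilon=0$. If $\epsilon>0$, it gives weight $\Phi_\epsilon$ to the average of the surrogate at $(\ell,\ell)$ and $(u,u)$, and weight $1-\Phi_\epsilon$ to $C_\loss$. These are their remaining cases.

We record three properties. Lipschitz constants refer to the distance $|\ell-\ell'|+|u-u'|$, and $B=2/c_e+1+C_\loss$.

\begin{itemize}
\item[(P1)] \emph{We have $0\le\psi_\epsilon\le1$ and $\int|\psi_\epsilon(a;v)-\psi_0(a;v)|\,da\le\epsilon$. Also $\int|\psi_0(a;v)-\psi_0(a;v')|\,da\le|\ell-\ell'|+|u-u'|$.}

For $\ell\le u$, the difference $\psi_\epsilon-\psi_0$ consists of two ramps of area $\epsilon/2$. For $\ell>u$, it is at most the average of two tents of area $\epsilon$. The last claim follows from $\psi_0=\ind(\ell\le a)\ind(a\le u)$.

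\item[(P2)] \emph{For $0<\epsilon\le1$, under (RC1), $\loss_\epsilon(O,v;\hmu,\he)$ lies in $[-B,B]$ and is $B/\epsilon$-Lipschitz in $v$.}

Both $\Psi_\epsilon$ and $\Phi_\epsilon$ take values in $[0,1]$ and are $1/\epsilon$-Lipschitz. The two formulas for $\psi_\epsilon$ agree at $\ell=u$, so $\psi_\epsilon$ is $2/\epsilon$-Lipschitz. Its coefficient in \eqref{eq-loss} is at most $1/c_e$ in absolute value. The integral is bounded by $1$ and is $1$-Lipschitz by (P1).

\item[(P3)] \emph{For $0<\epsilon\le1$, the loss depends on $v$ only through the truncations of $\ell$, $u$ and $u-\ell$ to $[-2,2]$.}

The third truncation determines $\Phi_\epsilon$ and the order of $\ell$ and $u$. For $a\in[0,1]$, the first two determine $\psi_0$ and every $\Psi_\epsilon$ that occurs.
\end{itemize}

\section{Proof}

We use two textbook facts.
\begin{itemize}
\item \emph{Hoeffding's inequality} \citep{Hoeffding1963}. The average of $n$ i.i.d.\ variables with values in an interval of length $c$ falls more than $t>0$ below its mean with probability at most $\exp(-2nt^2/c^2)$.
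\item \emph{Feature maps} \citep[Theorem 4.21]{SC2008}. If $k(x,x')=\langle\varphi(x),\varphi(x')\rangle$ in some Hilbert space, then $\HH$ consists of the functions $h=\langle\theta,\varphi(\cdot)\rangle$, and $\|h\|_\HH$ is the minimum of $\|\theta\|$ over all such representations.
\end{itemize}

\subsection{Proof of Lemma \ref{lem-risk}}

Conditioning on $(A,X)$ replaces $R$ by $\mu^*$. For bounded $G$, we have $\E\int_0^1G(a,X)\,da=\E\{G(A,X)/e^*(A\mid X)\}$. Hence, with $\psi_\epsilon,\psi_0,\Phi_\epsilon$ evaluated at $v=f(X)$,
\begin{align*}
\risk_\epsilon(f;\mu,e)={}&\E\int_0^1(\alpha-\mu^*)\psi_0\,da+C_\loss\E(1-\Phi_\epsilon)\\
&+\E\int_0^1(\mu-\mu^*)(\psi_\epsilon-\psi_0)\,da+\E\bigg\{\frac{(\mu-\mu^*)(e^*-e)}{e\,e^*}\,\psi_\epsilon\bigg\}\ .
\end{align*}
In particular, $\risk^*$ is the first term evaluated at $f^*$. Since $\alpha-\mu^*\le0$ exactly on the optimal PDI, the first line equals $\risk^*+\exc_\epsilon(f)$. The two terms of the second line are bounded by (P1) and the Cauchy--Schwarz inequality, respectively. \qed

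\subsection{Proof of Lemma \ref{lem-rkhs}}

\emph{Result 1.} Let $g_1$ equal $g$ within distance $r$ of $\XX$ and zero elsewhere, so that $\|g_1\|_{L_2(\R^d)}\le C$. Let $Z,Z'$ be independent $N(0,\gamma^2I_d/4)$ vectors with density $\phi$, and define
\[
h(x)=g_1(x)-\E_Z\nabla_Z^rg_1(x)=\sum_{j=1}^r(-1)^{j+1}\binom rj\E_Z\,g_1(x+jZ)\ .
\]
We have $\E|\nabla_y^rg_1(X)|\le C\|y\|^\beta$ for all $y$. For $\|y\|\le1$, this follows from (RC3) and (RC4), because $\nabla_y^rg_1=\nabla_y^rg$ on $\XX$. For $\|y\|>1$, it follows from boundedness. Therefore $\E|h(X)-g(X)|\le C\,\E_Z\|Z\|^\beta\le C\gamma^\beta$.

Next, $\int\phi(x-y)\phi(x'-y)\,dy=(\pi\gamma^2)^{-d/2}k(x,x')$. Thus $x\mapsto(\pi\gamma^2)^{d/4}\phi(x-\cdot)$ is a feature map into $L_2(\R^d)$, and $\|\phi*\theta\|_\HH\le(\pi\gamma^2)^{-d/4}\|\theta\|_{L_2}$. Since $jZ$ has the law of $Z+\sqrt{j^2-1}\,Z'$, we can write
\[
\E_Z\,g_1(\cdot+jZ)=\phi*\theta_j\ ,\qquad\theta_j=\E_{Z'}\,g_1\big(\cdot+\sqrt{j^2-1}\,Z'\big)\ .
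\]
Jensen's inequality gives $\|\theta_j\|_{L_2}\le\|g_1\|_{L_2}$. Summing over $j$ yields $\|h\|_\HH\le C\gamma^{-d/2}$.

\medskip\noindent
\emph{Result 2.} Partition $\XX$ into $M\le C\gamma^{-d}$ measurable cells of diameter at most $\gamma/2$. Fix a cell and a point $x_0$ in it. For $z=(x-x_0)/\gamma$ and multi-indices $\nu\in\mathbb N_0^d$, put
\[
\varphi_\nu(x)=(2^{|\nu|}/\nu!)^{1/2}z^\nu e^{-\|z\|^2}\ .
\]
Expanding $\exp(2\langle z,z'\rangle)$ shows that $\sum_\nu\varphi_\nu(x)\varphi_\nu(x')=k(x,x')$. Hence $|\varphi_\nu|\le1$, and every $h$ with $\|h\|_\HH\le1$ equals $\sum_\nu\theta_\nu\varphi_\nu$ with $\sum_\nu\theta_\nu^2\le1$. On the cell, $t=2\|z\|^2\le1/2$, so
\[
\sum_{|\nu|\ge m}\varphi_\nu(x)^2=e^{-t}\sum_{j\ge m}\frac{t^j}{j!}\le t^m\le2^{-m}\ .
\]
Take $m=\lceil2\log_2(2/\delta)\rceil$. By the Cauchy--Schwarz inequality, deleting the terms with $|\nu|\ge m$ changes $h$ by at most $\delta/2$ on the cell. At most $m^d$ coefficients remain. Rounding them and $\xi$ toward zero, to multiples of $\delta/(4m^d)$, changes $\xi+h$ by at most another $\delta/2$. Doing this on every cell produces at most $(1+8m^d/\delta)^{Mm^d+1}$ functions, which gives the stated bound. \qed

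\subsection{Proof of Theorem \ref{thm-main}}\label{app-main}

We may assume $\gamma,\lambda,\epsilon\le1$. Otherwise one of $\gamma^\beta$, $\lambda\gamma^{-d}$ and $\epsilon N^b$ exceeds $1$, and \eqref{eq-main} holds once $c_1,c_2,c_6\ge2B$, because both excess risks are at most $2B$.

Condition on the folds that determine $(\hmu,\he)$, and put $\eta=c_e^{-2}\|\hmu-\mu^*\|_{P,2}\|\he-e^*\|_{P,2}$. By (RC5), $\eta\le CN^{-r_e-r_\mu}$ outside an event of probability at most $\Delta_N$. By Lemma~\ref{lem-risk} at bandwidth zero, both excess risks are at most $\exc_0(\hf)+\eta$. The same bound holds for $\widetilde f$, since winsorizing preserves $D$ and cannot decrease $\Phi_0$.

Let $f^\circ=(f_L^\circ,f_U^\circ)$ be the nonrandom approximation of $f^*$ from Result~1 of Lemma~\ref{lem-rkhs}. We decompose
\[
\exc_0(\hf)=\underbrace{\exc_0(\hf)-\exc_\epsilon(\hf)}_{(A)}+\underbrace{\exc_\epsilon(f^\circ)}_{(B)}+\underbrace{\exc_\epsilon(\hf)-\exc_\epsilon(f^\circ)}_{(C)}\ .
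\]
The bounds \eqref{eq-A}, \eqref{eq-B} and \eqref{eq-C} below add up to \eqref{eq-log}, and Appendix~\ref{app-mean} deduces \eqref{eq-main}.

\subsubsection{Upper bound of (A)}\label{app-A}

Since $\Phi_\epsilon-\Phi_0\le\ind(0<\ell-u<\epsilon)$, (RC2) gives
\begin{equation}\label{eq-A}
(A)\le C_\loss b_0\,\epsilon N^b\ .
\end{equation}
This is the only use of (RC2). In the setting of Remark~\ref{rem-rc2}, we have $\mu^*(a,x)-\alpha\ge c_\mu-L_\mu|a-a_x|$. Wherever $\hf_L>\hf_U$, the inner integral in $D(\hf)$ therefore equals $\int_0^1(\mu^*-\alpha)_+\,da\ge c_\mu^2/L_\mu$. Hence $(A)\le C_\loss\Pr(\hf_L>\hf_U)\le C\,D(\hf)\le C\,\exc_\epsilon(\hf)$. As $\exc_\epsilon(\hf)$ is the sum of terms $(B)$ and $(C)$, this can replace \eqref{eq-A}.

\subsubsection{Upper bound of (B)}

Let $s=|f_L^\circ-f_L^*|+|f_U^\circ-f_U^*|$, so that $\E s(X)\le C\gamma^\beta$. By (P1), $D(f^\circ)\le\E s(X)$. Moreover $f_L^\circ-f_U^\circ\le s-w$, which implies
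\[
1-\Phi_\epsilon(f^\circ)\le\min\{1,(s-w)_+/\epsilon\}\le s/\max(w,\epsilon)\ .
\]
Since $\max(w,\epsilon)\le1$, we obtain
\begin{equation}\label{eq-B}
(B)\le C\gamma^\beta/\max(w,\epsilon)\ .
\end{equation}

\subsubsection{Upper bound of (C)}

Compare $\hf$ with $f=0$ in \eqref{eq-erm}. By (P2), both RKHS components of $\hf$ have norm at most $\rho=\sqrt{2B/\lambda}\ge1$. As $k(x,x)=1$, they are also bounded pointwise by $\rho$.

Free intercepts can be moved into $[-8\rho,8\rho]$ without changing the function $L_{\hf}$. Arrange $0,\xi_L,\xi_U$ on the line, keep $0$ fixed, and shorten to $4\rho$ any longer gap between neighbors. Each of $\xi_L$, $\xi_U$ and $\xi_U-\xi_L$ is either unchanged, or keeps its sign and stays at least $4\rho\ge2\rho+2$ in absolute value. So the truncations in (P3) are unchanged. In both versions of the ERM, therefore, $L_{\hf}=L_f$ for some $f\in(8\rho\,\mathcal U)^2$.

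Apply Result~2 of Lemma~\ref{lem-rkhs} to each coordinate with $\delta=\epsilon^2/(8\rho)$, and rescale by $8\rho$. This gives a nonrandom finite set $\mathcal G$ of pairs with $\log|\mathcal G|\le CNV^2$. By (P2), some $g\in\mathcal G$ satisfies $|L_{\hf}-L_g|\le2B\epsilon$ everywhere.

Each $L_g-L_{f^\circ}$ takes values in $[-2B,2B]$. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-\tau}$,
\[
(\E-\mathbb P_n)(L_g-L_{f^\circ})\le t_n:=B\sqrt{8(\log|\mathcal G|+\tau)/n}\qquad\text{for all }g\in\mathcal G\ .
\]
On this event, comparing $\hf$ with $f^\circ$ in \eqref{eq-erm} gives
\[
\E(L_{\hf}-L_{f^\circ})\le\mathbb P_n(L_{\hf}-L_{f^\circ})+t_n+4B\epsilon
\le\lambda\big(\|f_L^\circ\|_\HH^2+\|f_U^\circ\|_\HH^2\big)+t_n+4B\epsilon\ .
\]
By Lemma~\ref{lem-risk}, term $(C)$ exceeds the left side by at most $2\epsilon+2\eta$. Since $n=N/S$, we conclude that
\begin{equation}\label{eq-C}
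(C)\le C\big\{\lambda\gamma^{-d}+V+\sqrt{\tau/N}+\epsilon\big\}+2\eta\ .
\end{equation}

\subsubsection{Upper bound of $V$}\label{app-mean}

Define
\[
T=\big\{\gamma^{(1-p)(1+\epsilon)d}\lambda^pN\big\}^{-\frac1{2-p}},\qquad
q=\min\bigg\{p,\frac{(1-p)\epsilon d}{\beta+d}\bigg\},\qquad
K=\sup_{0<t\le1}t^q\log^{d+1}\frac2{t\epsilon}\ .
\]
Since $q>0$, the number $K$ is finite, and it depends only on $p,\epsilon,\beta,d$. Using $\gamma\le1$, we find
\[
T^{2-p}\,(\lambda\gamma^{-d})^{p-q}\,(\gamma^\beta)^q
=\frac{\lambda^{-q}}{N\gamma^d}\,\gamma^{(\beta+d)q-(1-p)\epsilon d}
\ge\frac{\lambda^{-q}}{N\gamma^d}\ge\frac{V^2}K\ .
\]
The exponents $2-p$, $p-q$ and $q$ are nonnegative and sum to $2$. Thus $V$ is at most a weighted geometric mean of $K^{1/(2-p)}T$, $\lambda\gamma^{-d}$ and $\gamma^\beta$, and so
\[
V\le K^{1/(2-p)}T+\lambda\gamma^{-d}+\gamma^\beta\ .
\]
Substituting this into \eqref{eq-log} proves \eqref{eq-main}, with $c_2=C\{1+1/\max(w,\epsilon)\}$ and $c_3=CK^{1/(2-p)}$. \qed

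\subsection{Proof of Theorem \ref{thm-l2}}

Fix $x$, write $(\ell,u)=\widetilde f(x)$ and $(\ell^*,u^*)=f^*(x)$, and let $t=\max(|\ell-\ell^*|,|u-u^*|)\le1$. Consider the symmetric difference of $[\ell,u]$ and $[\ell^*,u^*]$, where the former is empty if $\ell>u$. If the two intervals are disjoint, it contains $[\ell^*,\ell^*+\mathfrak b]$. Otherwise it contains the open interval between $\ell$ and $\ell^*$ and the one between $u$ and $u^*$. In either case it contains an open interval of length $\mathfrak bt\le\min(\mathfrak b,t)$ with one end at $\ell^*$ or $u^*$.

By Assumptions \ref{A4} and \ref{A5}, $\mu^*=\alpha$ at that end. By (RC6) and the mean value theorem, the integral of $|\alpha-\mu^*|$ over this interval is at least
\[
\underline L\mathfrak b^2t^2/2\ge\underline L\mathfrak b^2\{(\ell-\ell^*)^2+(u-u^*)^2\}/4\ .
\]
Take expectations, and use $D(\widetilde f)=D(\hf)\le\exc_0(\hf)=\risk(\hf;\mu^*,e^*)-\risk^*$. \qed

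\end{document}
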